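# The Exact Range of Hierarchical Clustering Methods in Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which dendrograms a hierarchical clustering method can assign to a network with directed dissimilarities. Carlsson, Mémoli, Ribeiro, and Segarra proved that the axioms of value and transformation confine the output between the nonreciprocal and reciprocal ultrametrics. We remove the axiom of value from this theorem and turn the bounds into a characterization. Every method obeying the axiom of transformation lies between two explicit methods. An ultrametric between them is an output of such a method exactly when no dissimilarity-reducing self-map of the network expands it. Our main result is that this last condition is automatic outside a fraction $O(\log^4 n/n)$ of the networks with $n$ nodes, so that *every* ultrametric between the bounds is attained. On the same set of networks we describe all admissible methods: they are the monotone, label-independent selections between the bounds. For arbitrary networks, deciding attainability is coNP-complete. Finally, we determine which axioms of value single out a unique method. In every other case, no method is determined by its outputs on networks of bounded size.

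## I. Introduction

What can be deduced about a clustering method from axioms depends on the symmetry of the data. For finite metric spaces, a short list of axioms leaves only single linkage [2]. For networks with directed dissimilarities, Carlsson, Mémoli, Ribeiro, and Segarra [1], [3] considered two requirements. The Axiom of Value merges a two-node network at the larger of its two dissimilarities. The Axiom of Transformation forbids a map that reduces dissimilarities from delaying a merger. Their main theorem [1, Theorem 4] states that the output $u_X$ of any method meeting both requirements satisfies

$$u^{\mathrm{NR}}_X\le u_X\le u^{\mathrm R}_X, \tag{1}$$

where $u^{\mathrm{NR}}_X$ and $u^{\mathrm R}_X$ are the nonreciprocal and reciprocal ultrametrics. Their paper closes with the goal of characterizing the space of methods in full.

Later work has constructed intermediate methods [4], related excisiveness and scale preservation to methods generated by model networks [5], and represented functors on directed graphs by pointed motifs [6]. Bounds similar to (1) are known for metric data specified by intervals [7]. These results do not say which ultrametrics satisfying (1) actually occur. We answer this question, for an arbitrary rule on two-node networks.

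### A. Bounds and attainable outputs

A method obeying the Axiom of Transformation merges two-node networks according to some monotone function $f$ of their dissimilarities. For each $f$ we identify the smallest and the largest method, one defined by cuts and the other by chains (Section III). The case $f=\max$ is (1). We then give a necessary and sufficient condition for outputs prescribed on any family of networks to extend to a method (Section IV). Both steps are elementary. The second is an instance of the Kan extension construction, which Shiebler applied to flat clustering [8].

### B. Typical networks

The extension condition involves all dissimilarity-reducing maps, and the central task is to show that it almost never matters. We prove that a dissimilarity-reducing map between two typical networks of equal size is a bijection or takes at most two values (Section V). This yields the converse of (1) for almost all networks, and a complete description of the admissible methods on them.

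Rigidity of random graphs and digraphs under homomorphisms is well studied [9]–[11]. Those results concern loopless graphs, in which adjacent nodes cannot be identified. Here any nodes may be identified, and maps onto every pair of sufficiently close nodes are available, so a different argument is needed.

### C. Uniqueness and complexity

Unilateral clustering and directed single linkage are each determined by their behavior on two nodes [1, Theorems 7 and 9]. We find all functions $f$ for which this happens. For every other $f$, prescribing the outputs on all networks with at most $k$ nodes still leaves both bounds attainable at a pair of nodes where they differ (Section VI). Although the bounds are computable in polynomial time, attainability between them is coNP-complete (Section VII).

## II. Preliminaries

A *network* $N_X=(X,A_X)$ is a finite nonempty set $X$ with a function $A_X:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. Subscripts name the network to which a quantity belongs. Subsets of $X$ are regarded as networks by restricting $A_X$. For disjoint nonempty $S,T\subseteq X$ we write

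$$A_X(S,T):=\min_{y\in S,\,z\in T}A_X(y,z).$$

A *quasi-ultrametric* is a dissimilarity function $u$ with $u(x,x'')\le\max(u(x,x'),u(x',x''))$ for all nodes. An *ultrametric* is a symmetric quasi-ultrametric. Ultrametrics are equivalent to dendrograms, with $u(x,x')$ the resolution at which $x$ and $x'$ merge [2].

A *clustering method* $\mathcal H$ assigns to each network $N_X$ an ultrametric $u_X$ on $X$. A *quasi-clustering method* assigns a quasi-ultrametric. Unless a setting is specified, our statements hold in both, with "ultrametric" read as "quasi-ultrametric" in the second.

The *excess* of a map $\phi:X\to Y$ between networks is

$$\operatorname{exc}(\phi):=\max_{x,x'\in X}\big[A_Y(\phi(x),\phi(x'))-A_X(x,x')\big]\ge0 .$$

We call $\phi$ *reducing* if its excess is zero. The two axioms of [1] are as follows.

*(A1) Axiom of Value.* If $X=\{x,x'\}$ has two nodes, then $u_X(x,x')=\max(A_X(x,x'),A_X(x',x))$.

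*(A2) Axiom of Transformation.* If $\phi:X\to Y$ is reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'\in X$.

A method satisfying both is *admissible*.

For $x\ne x'$, a *chain* $C(x,x')$ is a sequence $x=x_0,\dots,x_l=x'$ whose consecutive nodes are distinct. A *cut from $x$ to $x'$* is a set $S$ with $x\in S$ and $x'\in S^c:=X\setminus S$. For any dissimilarity function $w$, the *minimum chain cost* satisfies the bottleneck identity ([12]; cf. [1, Lemma 1])

$$w^*(x,x'):=\min_{C(x,x')}\max_i w(x_i,x_{i+1})=\max_{S\ni x,\ S\not\ni x'}w(S,S^c). \tag{2}$$

Indeed, every chain leaves every cut. Equality is reached by the cut consisting of $x$ and the nodes reachable from it at cost less than $w^*(x,x')$.

We set $w^*(x,x)=0$. Concatenating chains shows that $w^*$ is a quasi-ultrametric. It is symmetric if $w$ is, and it equals $w$ if $w$ is a quasi-ultrametric. In this notation,

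$$u^{\mathrm{NR}}_X(x,x')=\max\big(A_X^*(x,x'),A_X^*(x',x)\big),\qquad u^{\mathrm R}_X=\big(\max(A_X,A_X^T)\big)^*.$$

## III. Extremal ultrametrics

A *value function* is a map $f:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument. In the clustering setting it is also required to be symmetric. We replace (A1) by the following statement.

*(A1$_f$) General Axiom of Value.* If $X=\{x,x'\}$ has two nodes, then $u_X(x,x')=f(A_X(x,x'),A_X(x',x))$.

A method satisfying (A1$_f$) and (A2) is *$f$-admissible*. Every method satisfying (A2) is $f$-admissible for exactly one $f$. To see this, apply (A2) to a relabeling and its inverse: the output on two nodes depends only on the two dissimilarities. Applying (A2) to the identity of a two-node set shows that this dependence is monotone.

For $x\ne x'$ define

$$u^-_X(x,x'):=\max_{S\ni x,\ S\not\ni x'}f\big(A_X(S,S^c),A_X(S^c,S)\big), \tag{3}$$

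$$u^+_X(x,x'):=\min_{C(x,x')}\max_i f\big(A_X(x_i,x_{i+1}),A_X(x_{i+1},x_i)\big), \tag{4}$$

and let both functions vanish on the diagonal.

**Theorem 1.** *For every value function $f$, formulas (3) and (4) define $f$-admissible methods. Every $f$-admissible method satisfies $u_X^-\le u_X\le u_X^+$ on every network.*

*Proof.* Both formulas are positive off the diagonal, satisfy (A1$_f$), and are symmetric when $f$ is. The function $u^+_X$ is a minimum chain cost, hence a quasi-ultrametric. A reducing map sends a chain, after repetitions are deleted, to a chain of no larger cost. Thus $u^+$ satisfies (A2).

A cut from $x$ to $x''$ is a cut from $x$ to $x'$ or from $x'$ to $x''$. This gives the strong triangle inequality for $u^-_X$. Let $\phi:X\to Y$ be reducing and let $T$ be a cut from $\phi(x)$ to $\phi(x')$. Then $S=\phi^{-1}(T)$ is a cut from $x$ to $x'$ with $A_X(S,S^c)\ge A_Y(T,T^c)$ and $A_X(S^c,S)\ge A_Y(T^c,T)$. Thus $u^-$ satisfies (A2).

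Now take any $f$-admissible method. Collapsing $S$ and $S^c$ to single nodes is a reducing map onto the two-node network with dissimilarities $A_X(S,S^c)$ and $A_X(S^c,S)$. Hence $u_X\ge u^-_X$. The inclusion of a pair $\{y,z\}$ into $X$ is reducing, so $u_X(y,z)\le f(A_X(y,z),A_X(z,y))$. The strong triangle inequality along chains then gives $u_X\le u_X^+$. ∎

For $f=\max$, identity (2) gives $u^-=u^{\mathrm{NR}}$, while $u^+=u^{\mathrm R}$ by definition. This recovers (1). Since (3) and (4) are monotone in $f$, Theorem 1 also contains the bounds for the agnostic axiom $\min\le f\le\max$ in [1, Theorem 10].

## IV. Attainable ultrametrics

Fix $f$. An ultrametric on $X$ is *attainable* if it is the output on $N_X$ of some $f$-admissible method.

The bounds alone do not ensure attainability. Take $f=\max$ and three nodes on a circle, with dissimilarity $1$ clockwise and $2$ counterclockwise. The bounds are $1$ and $2$ for every pair. Rotations are reducing, so every admissible method must merge all three nodes at once. The next theorem shows that reducing maps account for all such obstructions.

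**Theorem 2.** *Let $\mathcal F$ be a nonempty family of networks, with an ultrametric $v_X$ prescribed on each $N_X\in\mathcal F$. Some $f$-admissible method has these outputs if and only if both of the following conditions hold.*

*(C1) $u_X^-\le v_X\le u_X^+$ for every $N_X\in\mathcal F$.*

*(C2) $v_Y(\phi(x),\phi(x'))\le v_X(x,x')$ for all $x,x'$ and every reducing map $\phi:X\to Y$ between members of $\mathcal F$ that takes at least three values.*

*Proof.* Necessity follows from Theorem 1 and (A2).

For sufficiency, we first show that (C1) implies the inequality in (C2) for reducing maps with at most two values. We may assume that $y=\phi(x)$ and $y'=\phi(x')$ differ. With $S=\phi^{-1}(y)$, and hence $S^c=\phi^{-1}(y')$, we have

$$v_Y(y,y')\le f\big(A_Y(y,y'),A_Y(y',y)\big)\le f\big(A_X(S,S^c),A_X(S^c,S)\big)\le u^-_X(x,x')\le v_X(x,x').$$

The inequality in (C2) therefore holds for all reducing maps between members of $\mathcal F$.

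On an arbitrary network $N_Z$ define

$$u_Z(z,z'):=\max\Big(u_Z^-(z,z'),\ \sup_{\psi}v_Y(\psi(z),\psi(z'))\Big), \tag{5}$$

where $\psi:Z\to Y$ ranges over the reducing maps into members of $\mathcal F$. By (C1) and Theorem 1,

$$v_Y(\psi(z),\psi(z'))\le u_Y^+(\psi(z),\psi(z'))\le u_Z^+(z,z').$$

Hence $u_Z^-\le u_Z\le u_Z^+$. In particular, $u_Z$ is finite, vanishes exactly on the diagonal, and satisfies (A1$_f$). The strong triangle inequality and symmetry are preserved by pullbacks and suprema, so $u_Z$ is an ultrametric. Axiom (A2) holds because $u^-$ satisfies it and compositions of reducing maps are reducing.

Finally, let $N_Z\in\mathcal F$. Every term in (5) is at most $v_Z(z,z')$, and the identity map gives equality. ∎

Taking $\mathcal F=\{N_X\}$, we see that an ultrametric is attainable exactly when it lies between the bounds and no reducing self-map of $N_X$ expands it.

## V. Typical networks

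Identify the networks on $\{1,\dots,n\}$ whose nonzero dissimilarities lie in $(0,1]$ with the points of the cube $(0,1]^{n(n-1)}$. Give the cube Lebesgue measure. Logarithms are natural.

### A. Characterization of admissible methods

The following is our main result.

**Theorem 3.** *There are sets $\mathcal G_n\subseteq(0,1]^{n(n-1)}$, closed under relabeling and of measure $1-O(\log^4n/n)$, such that the following statements hold for every value function $f$.*

*(i) On each $N_X\in\mathcal G_n$, an ultrametric $v$ is attainable if and only if $u_X^-\le v\le u^+_X$. In particular, the outputs of admissible clustering methods are exactly the ultrametrics satisfying (1).*

*(ii) An assignment $A\mapsto v_A$ of ultrametrics to the networks in $\mathcal G_n$ is the restriction of an $f$-admissible method if and only if it lies between the bounds (3) and (4), commutes with relabeling, and satisfies $v_A\le v_{A'}$ whenever $A\le A'$ entrywise.*

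To define $\mathcal G_n$, set

$$\tau:=\frac{500\log n}{n},\qquad \ell:=\lceil\log^2n\rceil .$$

A *$\delta$-arc* is an ordered pair $(x,x')$ of distinct nodes with $A_X(x,x')\le\delta$. Its *tail* is $x$. A network in the cube is *typical* if it has the six properties below.

*(T1) Sparsity.* Every set of $m\le n^{3/4}$ nodes contains at most $5m/4$ $(2\tau)$-arcs.

*(T2) Expansion.* For all disjoint nonempty sets $S,T$,
$$A_X(S,T)\le\frac{3\log n}{|S||T|}\,\min\big(|S|+|T|,\ n-|S|,\ n-|T|\big).$$

*(T3) Degrees.* Every node is the tail of at most $3\sqrt n$ $(2/\sqrt n)$-arcs and of at most $0.52n$ $(0.51)$-arcs. For any distinct $x,x'$, at least $0.74n$ of the other nodes $z$ satisfy $A_X(\{x,x'\},\{z\})\le1/2$.

*(T4) Densities.* Every set of $\ell$ nodes contains at most $0.6\,\ell(\ell-1)$ $(0.51)$-arcs. For any disjoint two-node sets $P_1,\dots,P_\ell$, at least $0.9\,\ell(\ell-1)$ ordered pairs $i\ne j$ satisfy $A_X(P_i,P_j)\le1/2$.

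*(T5) Asymmetry.* Every permutation of $X$ other than the identity has excess greater than $\tau$.

*(T6) Reciprocity.* At most $n^2\tau^2$ unordered pairs of nodes are joined by $\tau$-arcs in both directions.

Let $\mathcal G_n$ be the set of typical networks when $n$ exceeds a sufficiently large absolute constant, and let it be empty otherwise. The proof of Theorem 3 rests on two lemmas.

**Lemma 1.** *The set $\mathcal G_n$ has measure $1-O(\log^4n/n)$.*

*Proof.* See the Appendix. ∎

**Lemma 2.** *If $N_X,N_Y\in\mathcal G_n$ and $\phi:X\to Y$ has excess at most $\tau$, then $\phi$ is a bijection or takes at most two values.*

*Proof.* Suppose that $\phi$ takes $m$ values, with $3\le m<n$. Let $B_1,\dots,B_m$ be its nonempty fibers in nondecreasing order of size, and let $y_i$ be the image of $B_i$. For $i\ne j$,

$$A_Y(y_i,y_j)\le A_X(B_i,B_j)+\tau. \tag{6}$$

We will also use the following consequence of (T2):

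$$A_X(S,T)\le\frac{6\log n}{\min(|S|,|T|)}. \tag{7}$$

*Case 1: $m\le n^{3/4}$.* Form a digraph on $\{1,\dots,m\}$ with an arc $i\to j$ whenever $i\ne j$ and $A_X(B_i,B_j)\le\tau$. Let $E$ be its number of arcs. By (6) and property (T1) of $N_Y$,

$$E\le5m/4. \tag{8}$$

We claim that an index $i<m$ with no arc to a larger index has out-degree at least $40$. Since $i\to m$ is absent, (7) gives $\tau<6\log n/|B_i|$. Thus $|B_i|<6n/500$.

Suppose the out-degree of $i$ is at most $39$. Let $W$ be the union of $B_i$ and the fibers $B_j$ with $i\to j$. None of these fibers is larger than $B_i$, so $|W|\le40|B_i|<n/2$. By construction $A_X(B_i,W^c)>\tau$. However, (T2) gives

$$A_X(B_i,W^c)\le\frac{3\log n\cdot|W|}{|B_i|\,|W^c|}\le\frac{240\log n}{n}<\tau .$$

This contradiction proves the claim.

It follows that at most $E/40$ indices $i<m$ lack an arc to a larger index. Hence at least $m-1-E/40$ arcs go from a smaller index to a larger one. Property (T2) is unchanged when all directions are reversed. The same argument, applied to incoming arcs, therefore shows that at least $m-1-E/40$ arcs go from a larger index to a smaller one. Adding the two counts and using $m\ge3$, we obtain

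$$\frac{21}{20}E\ge2(m-1)\ge\frac{4m}{3}.$$

Thus $E\ge80m/63>5m/4$, contrary to (8).

*Case 2: $m>n^{3/4}$.* We first show that $B_m$ is large. Fewer than $\ell$ fibers have more than one node. Otherwise, choose two nodes in each of $\ell$ fibers. By (T4) for $N_X$, inequality (6), and $\tau\le0.01$, the $\ell$ image nodes would contain at least $0.9\,\ell(\ell-1)$ $(0.51)$-arcs. This violates (T4) for $N_Y$.

Since $m<n$, we can choose distinct $x,x'\in B_m$. Let $Z$ be the set of other nodes $z$ with $A_X(\{x,x'\},\{z\})\le1/2$. By (T3), $|Z|\ge0.74n$. Because $\sum_i(|B_i|-1)=n-m$, any $r$ nodes meet at least $r-(n-m)$ fibers. Applying this to $Z\cup\{x\}$ shows that $Z$ meets at least $0.74n-(n-m)$ fibers other than $B_m$.

By (6), each of these fibers gives a $(0.51)$-arc with tail $y_m$. Property (T3) for $N_Y$ now yields $n-m\ge0.22n$. As fewer than $\ell$ fibers contribute to $\sum_i(|B_i|-1)$,

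$$|B_m|\ge0.22n/\ell\ge n^{3/4}.$$

Let $T$ be the union of the fibers $B_i$, $i<m$, with $A_X(B_m,B_i)>1/\sqrt n$. If $T$ is nonempty, (7) gives $\min(|B_m|,|T|)<6\sqrt n\log n$. Since $B_m$ exceeds this size, $|T|<6\sqrt n\log n$.

By (6) and $\tau\le1/\sqrt n$, each fiber outside $T\cup B_m$ gives a $(2/\sqrt n)$-arc with tail $y_m$. There are at least

$$m-1-6\sqrt n\log n>3\sqrt n$$

such fibers. This violates (T3) for $N_Y$. ∎

*Proof of Theorem 3.* Properties (T1)–(T6) do not depend on labels, and Lemma 1 gives the measure of $\mathcal G_n$. The conditions in (i) and (ii) are necessary by Theorem 1 and (A2).

For sufficiency in (i), Lemma 2 and (T5) show that the identity is the only reducing self-map with at least three values. Hence (C2) holds for $\mathcal F=\{N_X\}$, and Theorem 2 applies.

For sufficiency in (ii), take $\mathcal F=\mathcal G_n$. By Lemma 2, condition (C2) concerns only bijections. Let $\phi$ be a reducing bijection from $A$ to $A'$, and put $A''(x,x'):=A'(\phi(x),\phi(x'))$. Then $A''\in\mathcal G_n$ and $A''\le A$. Therefore

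$$v_{A'}(\phi(x),\phi(x'))=v_{A''}(x,x')\le v_A(x,x'),$$

and Theorem 2 applies again. ∎

Part (i) does not depend on the choice of the uniform distribution.

**Corollary 1.** *For all but a fraction $O(\log^4n/n)$ of the strict orderings of the $n(n-1)$ ordered pairs of distinct nodes, the conclusion of Theorem 3(i) holds on every network whose dissimilarities are so ordered.*

*Proof.* The reducing self-maps of a network depend only on the ordering of its dissimilarities. The proof of (i) thus applies to every ordering realized by a member of $\mathcal G_n$. All strict orderings occupy equal measure in the cube, so Lemma 1 bounds the fraction of the others. ∎

### B. Stability

We next show that the freedom in Theorem 3 is substantial, and that much of it survives when stability is imposed. In this subsection we consider clustering methods with $f=\max$.

A *correspondence* is a set $R\subseteq X\times Y$ that projects onto both factors. Its *distortion* is the maximum of $|A_X(x,x')-A_Y(y,y')|$ over $(x,y),(x',y')\in R$. The distance $d_{\mathcal N}(N_X,N_Y)$ is half the least distortion of a correspondence. Following [1], a method is *stable* if it does not increase $d_{\mathcal N}$.

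**Theorem 4.** *Let $N_X\in\mathcal G_n$. Every ultrametric $v$ with $u_X^{\mathrm{NR}}\le v\le\min(u_X^{\mathrm R},\tau)$ is the output of a stable admissible method.*

*Consequently, there is a set $X_0$ containing all but $O(\log^2n)$ nodes with the following property. Every ultrametric on $X_0$ whose nonzero values lie in $[6\log n/n,\ 500\log n/n]$ is the restriction of the output of a stable admissible method.*

*Proof.* We modify (5) in the manner of McShane's extension formula [13]. On any network $N_Z$ let

$$u_Z(z,z'):=\max\Big(u_Z^{\mathrm{NR}}(z,z'),\ \max_{\psi:Z\to X}\big[v(\psi(z),\psi(z'))-\operatorname{exc}(\psi)\big]\Big), \tag{9}$$

where $\psi$ now ranges over all maps.

Taking images of optimal chains shows that both $u^{\mathrm{NR}}$ and $u^{\mathrm R}$ satisfy

$$u_Y(\chi(z),\chi(z'))\le u_Z(z,z')+\operatorname{exc}(\chi)\quad\text{for every map }\chi:Z\to Y. \tag{10}$$

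Together with $v\le u^{\mathrm R}_X$, this gives $u_Z^{\mathrm{NR}}\le u_Z\le u_Z^{\mathrm R}$. Each term in (9) is symmetric and obeys the strong triangle inequality. Thus $u_Z$ is an ultrametric and (A1) holds. Since $\operatorname{exc}(\psi\circ\chi)\le\operatorname{exc}(\psi)+\operatorname{exc}(\chi)$, the method (9) also satisfies (10), and in particular (A2).

To prove stability, let $R\subseteq Z\times Y$ be a correspondence of distortion $\eta$, and let $(z,y),(z',y')\in R$. If $z\ne z'$, choose $\chi:Z\to Y$ with graph in $R$, $\chi(z)=y$, and $\chi(z')=y'$. Its excess is at most $\eta$, so (10) gives $u_Y(y,y')\le u_Z(z,z')+\eta$. If $z=z'$, the same inequality follows from $u_Y(y,y')\le\max(A_Y(y,y'),A_Y(y',y))\le\eta$. Exchanging the two networks shows that $R$ has distortion at most $\eta$ for the outputs.

It remains to evaluate (9) on $N_X$. The identity contributes $v$, and a map of excess greater than $\tau$ contributes a negative term. By Lemma 2 and (T5), any other map $\psi$ has an image $Y$ with at most two nodes. On this subnetwork $u_Y^{\mathrm R}=u_Y^{\mathrm{NR}}$, so

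$$v(\psi(x),\psi(x'))\le u_Y^{\mathrm R}(\psi(x),\psi(x'))=u_Y^{\mathrm{NR}}(\psi(x),\psi(x'))\le u_X^{\mathrm{NR}}(x,x')+\operatorname{exc}(\psi).$$

Its term in (9) is therefore at most $v(x,x')$. Hence $u_X=v$.

For the second statement, let $X_0$ consist of the nodes that are not joined to any other node by $\tau$-arcs in both directions. By (T6), $|X\setminus X_0|\le2n^2\tau^2=O(\log^2n)$. Moreover, $u_X^{\mathrm R}(x,x')>\tau$ whenever $x\in X_0$ and $x'\ne x$. Applying (T2) to complementary sets and using (3) gives $u_X^{\mathrm{NR}}\le6\log n/n$.

Let $\rho:X\to X_0$ fix $X_0$ and send all other nodes to one node of $X_0$. Given an ultrametric $w$ on $X_0$ as in the statement, set

$$v(x,x'):=\max\big(u_X^{\mathrm{NR}}(x,x'),\,w(\rho(x),\rho(x'))\big).$$

This ultrametric restricts to $w$. If $\rho(x)\ne\rho(x')$, at least one of $x,x'$ lies in $X_0$. Hence $v\le\min(u_X^{\mathrm R},\tau)$, and the first statement applies. ∎

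On a typical network, then, the two axioms and stability together allow every tree shape on all but $O(\log^2n)$ of the nodes.

## VI. Uniqueness and stronger axioms of value

One might hope to select a single method by changing $f$, or by prescribing outputs on networks with more than two nodes. Call $f$ *separable* if

$$f(\alpha,\beta)=\min(g(\alpha),h(\beta))$$

for some nondecreasing $g,h:(0,\infty)\to(0,\infty]$. The functions $\min(\alpha,\beta)$ and $\alpha$, which lead to unilateral clustering and directed single linkage, are separable.

**Theorem 5.** *If $f$ is separable, there is exactly one $f$-admissible method. Otherwise there are numbers $\lambda<\mu$ such that, for every $k\ge2$, some network $N_X$ has nodes $x,x'$ with the following properties.*

*(i) $u_X^-(x,x')=\lambda$ and $u_X^+(x,x')=\mu$.*

*(ii) For every $f$-admissible method $\mathcal H$, there are $f$-admissible methods $\mathcal H'$ and $\mathcal H''$ that agree with $\mathcal H$ on all networks with at most $k$ nodes and satisfy $u'_X(x,x')=\lambda$ and $u''_X(x,x')=\mu$.*

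*For $f=\max$ one may take $\lambda=1$ and any $\mu>1$.*

The proof uses Erdős's theorem that, for every $k$, there is a finite graph whose girth and chromatic number both exceed $k$ [14]. Using such graphs to separate small subgraphs from small homomorphic images is standard in the theory of sparse incomparability [9].

*Proof.* If $f$ is separable, then

$$f\big(A_X(S,S^c),A_X(S^c,S)\big)=\min_{y\in S,\,z\in S^c}f\big(A_X(y,z),A_X(z,y)\big).$$

Identity (2) gives $u^-=u^+$, and Theorem 1 gives uniqueness.

Suppose $f$ is not separable. Put $g(\alpha)=\sup_Mf(\alpha,M)$ and $h(\beta)=\sup_Mf(M,\beta)$. We have $f(\alpha,\beta)\le\min(g(\alpha),h(\beta))$, and the inequality is strict somewhere. Hence there are $\alpha,\beta$ and $M\ge\max(\alpha,\beta)$ with

$$\lambda:=f(\alpha,\beta)<\mu:=\min\big(f(\alpha,M),f(M,\beta)\big).$$

For $f=\max$ we can use $\alpha=\beta=1$ and any $M>1$.

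*The network.* A *link of type $(a,b)$* from $y$ to $z$ sets $A_X(y,z)=a$ and $A_X(z,y)=b$. Let $\Gamma$ have girth and chromatic number greater than $k$. Start with the vertices of $\Gamma$, one node $t_e$ for each edge $e$, and two nodes $x,x'$. Add the following links.

- From $x$ to each vertex of $\Gamma$, and from each $t_e$ to $x'$, add a path of $k$ links of type $(\alpha,\beta)$. Each path has its own new interior nodes.
- For each edge $e=\{s,s'\}$, with its ends ordered arbitrarily, add a link of type $(\alpha,M)$ from $s$ to $t_e$ and a link of type $(M,\beta)$ from $s'$ to $t_e$.

All remaining dissimilarities between distinct nodes equal $M$. Let $S$ consist of $x$, the vertices of $\Gamma$, and the paths between them. The cut $S$ shows that $u_X^-(x,x')\ge\lambda$. The two chains that follow the links through a fixed $t_e$ show that $u_X^+(x,x')\le\mu$. By Theorem 1, it now suffices to construct $\mathcal H'$ and $\mathcal H''$ with $u'_X(x,x')\le\lambda$ and $u''_X(x,x')\ge\mu$.

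*The method $\mathcal H'$.* Apply (5) to the family of all networks with at most $k$ nodes, with the outputs $u_Y$ of $\mathcal H$ prescribed. The first term in (5) comes from a reducing map onto a two-node network, so it is already included in the supremum.

Let $\psi:X\to Y$ be reducing, with $|Y|\le k$. As $\Gamma$ is not $k$-colorable, some edge $e=\{s,s'\}$ has $\psi(s)=\psi(s')$. Consequently,

$$A_Y(\psi(s),\psi(t_e))\le\alpha,\qquad A_Y(\psi(t_e),\psi(s))\le\beta .$$

Follow the image of the route from $x$ through $s$ and $t_e$ to $x'$. Every step has forward dissimilarity at most $\alpha$ and backward dissimilarity at most $\beta$. Thus $u_Y(\psi(x),\psi(x'))\le u_Y^+(\psi(x),\psi(x'))\le\lambda$. Taking the supremum gives $u'_X(x,x')\le\lambda$.

*The method $\mathcal H''$.* On any network $N_Z$ define

$$w_Z(z,z'):=\min\{u_W(z,z'):\ z,z'\in W\subseteq Z,\ |W|\le k\},\qquad u''_Z:=w_Z^*,$$

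where $u_W$ is the output of $\mathcal H$ on the subnetwork $W$. A reducing map restricts to a reducing map from $W$ onto its image. It therefore does not increase $w$, and $\mathcal H''$ satisfies (A2). If $|Z|\le k$, then (A2) for inclusions gives $w_Z=u_Z$, so $u''_Z=u_Z$. Thus $\mathcal H''$ is $f$-admissible and agrees with $\mathcal H$ where required.

A cycle in the undirected graph of links either contains one of the added paths or lies in the subdivision of $\Gamma$. In both cases it has more than $k$ nodes. The links within any $W\subseteq X$ with $|W|\le k$ therefore form a forest.

Take $z\in W\cap S$ and $z'\in W\setminus S$. If they lie in different trees, the tree of $z$ is a cut with dissimilarities $(M,M)$. Otherwise the path from $z$ to $z'$ traverses some link from $S$ to $S^c$. After that link is deleted, the tree of $z$ is a cut with dissimilarities $(\alpha,M)$ or $(M,\beta)$. In every case $u_W(z,z')\ge u_W^-(z,z')\ge\mu$.

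Hence $w_X(S,S^c)\ge\mu$, and (2) gives $u''_X(x,x')\ge\mu$. ∎

In particular, no method satisfying (A1) and (A2) is characterized by (A2) and an axiom about networks of bounded size.

## VII. Algorithms and complexity

Both bounds can be computed in polynomial time, given the values of $f$. The upper bound is a minimum chain cost. For the lower bound, let $G_{\alpha,\beta}$ have an arc $y\to z$ whenever $A_X(y,z)<\alpha$ or $A_X(z,y)<\beta$. No arc leaves a cut $S$ exactly when $A_X(S,S^c)\ge\alpha$ and $A_X(S^c,S)\ge\beta$. Therefore

$$u_X^-(x,x')=\max\{f(\alpha,\beta):\ x'\text{ is not reachable from }x\text{ in }G_{\alpha,\beta}\},$$

where $\alpha$ and $\beta$ range over the nonzero dissimilarities of $N_X$.

By Theorem 3, these bounds decide attainability on almost all networks. We now show that no polynomial-time test decides it on all networks unless $\mathrm P=\mathrm{NP}$.

Work in the clustering setting, and let $f$ be nonseparable. There are $\alpha<\beta$ with $f(\alpha,\alpha)<f(\alpha,\beta)$, since otherwise $f$ would be a nondecreasing function of the minimum of its arguments. Fix such a pair. For $f=\max$ we may take $\alpha=1$ and $\beta=2$.

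**Theorem 6.** *Deciding whether an ultrametric $v$ is attainable is coNP-complete for networks with nonzero dissimilarities in $\{\alpha,\beta\}$ and ultrametrics with nonzero values in $\{f(\alpha,\alpha),f(\alpha,\beta),f(\beta,\beta)\}$. This remains true when $u_X^-\le v\le u_X^+$ is known.*

The reduction uses a tournament all of whose noninjective maps into oriented graphs are constant. A related property of tournaments is used in [15] to prove hardness of surjective coloring.

*Proof.* By Theorem 2, a violated bound or a reducing self-map that expands $v$ certifies that $v$ is not attainable. The problem is thus in coNP.

We reduce from the NP-complete problem of deciding whether a graph $\Gamma$ has a clique of size $k$ [16]. By adding vertices adjacent to all others if necessary, we may assume that $k=2r+1\ge3$.

Let $P$ be the tournament on $\mathbb Z_k$ with $i\to j$ when $j-i\in\{1,\dots,r\}$. Let $Q$ be the digraph on $V(\Gamma)\times\mathbb Z_k$ with $(a,i)\to(b,j)$ when $ab$ is an edge of $\Gamma$ and $i\to j$ in $P$. Neither digraph has two opposite arcs. On their disjoint union $X$, give arcs dissimilarity $\alpha$ and all other pairs of distinct nodes dissimilarity $\beta$. A map is then reducing exactly when it sends each arc to an arc or to a single node.

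Let $v=f(\alpha,\alpha)$ on pairs of distinct nodes of $P$, and let $v=u_X^+$ on all other pairs. This is an ultrametric on each of $P$ and $Q$. Between them it takes the largest possible value $f(\beta,\beta)$, so it is an ultrametric on $X$. Since $P$ is strongly connected, $u_X^-=f(\alpha,\alpha)$ on its distinct pairs. Hence $u_X^-\le v\le u_X^+$.

Let $\phi$ be a reducing self-map. If $x,x'$ are not both in $P$, then

$$v(\phi(x),\phi(x'))\le u_X^+(\phi(x),\phi(x'))\le u_X^+(x,x')=v(x,x').$$

The image of $P$ lies entirely in $P$ or entirely in $Q$. In the first case $\phi$ does not expand $v$. In the second it expands $v$ exactly when it is nonconstant on $P$, because $v\ge f(\alpha,\beta)>f(\alpha,\alpha)$ on distinct nodes of $Q$. Every reducing map $P\to Q$ extends to $X$ by the identity on $Q$. By Theorem 2, $v$ is therefore attainable exactly when every reducing map $P\to Q$ is constant.

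A clique $\{a_i:i\in\mathbb Z_k\}$ gives the nonconstant reducing map $i\mapsto(a_i,i)$. Conversely, suppose a reducing map $\phi:P\to Q$ identifies two nodes. Write them as $i$ and $i+d$ with $1\le d\le r$. In $P$ we have

$$i+d\ \to\ i-r\ \to\ i .$$

Since $Q$ has no opposite arcs, $\phi(i-r)=\phi(i)$. Repeating the argument gives $\phi(i-jr)=\phi(i)$ for all $j\ge1$. As $\gcd(r,k)=1$, the map is constant.

A nonconstant reducing map is thus injective. Its $k$ images are pairwise adjacent in $Q$, so their first coordinates form a clique of size $k$ in $\Gamma$. Hence $v$ is attainable if and only if $\Gamma$ has no such clique. ∎

## VIII. Conclusion

The Axiom of Transformation alone places every method between the cut formula (3) and the chain formula (4). On almost all networks these bounds describe the possible outputs exactly. On the typical networks of a given size, monotonicity and independence of labels are the only further restrictions on a method. On general networks the exact condition is that of Theorem 2, and testing it is coNP-complete for every nonseparable symmetric value function.

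Two questions remain. We have not determined the optimal size of the exceptional set in Theorem 3. Also, Theorem 4 covers only ultrametrics bounded by $\tau$, so the full range of *stable* methods on a typical network is left open.

## Appendix: Proofs in Section V

*Proof of Lemma 1.* The nonzero dissimilarities are independent and uniform on $(0,1]$. We bound the probability that each property fails, for large $n$.

*(T1).* The property is automatic for $m\le2$. For $m\ge3$, put $p=2\tau$ and $r=\lfloor5m/4\rfloor+1$. The probability that some $m$ nodes contain at least $r$ $p$-arcs is at most

$$\binom nm\binom{m^2}{r}p^r\le\Big(\frac{en}{m}\Big)^m(emp)^r=(e^2np)^m(emp)^{r-m}.$$

For $m=3$ this is $O(\log^4n/n)$. For $4\le m<40$ we have $r-m\ge2$, so these terms sum to $n^{-2+o(1)}$. For $40\le m\le n^{3/4}$ we have $emp\le n^{-1/5}$ and $r-m\ge m/4$. Each such term is at most

$$(e^2np\cdot n^{-1/20})^m\le n^{-m/30},$$

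and their sum is $O(n^{-4/3})$.

*(T2).* Let $r=\min(|S|+|T|,n-|S|,n-|T|)\ge1$. This is the number of nodes outside a largest one of the sets $S$, $T$, and $X\setminus(S\cup T)$. Hence at most $3(2n)^r$ pairs $(S,T)$ have a given value of $r$. Since $\Pr[A_X(S,T)>q]\le e^{-q|S||T|}$, each fails with probability at most $n^{-3r}$. The total is at most $\sum_{r\ge1}3(2/n^2)^r=O(n^{-2})$.

*(T3).* The three counts are binomial, with means $2(n-1)/\sqrt n$, $0.51(n-1)$, and $0.75(n-2)$. By Chernoff's inequality, each violates its bound with probability $e^{-\Omega(\sqrt n)}$. There are $O(n^2)$ counts to consider.

*(T4).* The two counts are binomial with $\ell(\ell-1)$ trials and success probabilities $0.51$ and $15/16$. For the second count, different ordered pairs $(i,j)$ involve disjoint sets of dissimilarities. Each count violates its bound with probability $e^{-\Omega(\ell^2)}=e^{-\Omega(\log^4n)}$. There are at most $2n^{2\ell}=e^{O(\log^3n)}$ choices of sets.

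*(T5).* A permutation $\pi$ that moves $s$ nodes moves at least $s(n-1)$ ordered pairs of distinct nodes. From each cycle of length $L\ge2$ in its action on ordered pairs, we can select $\lfloor L/2\rfloor\ge L/3$ disjoint couples $(a,\pi a)$. The corresponding events $A_X(\pi a)\le A_X(a)+\tau$ are independent, and each has probability at most $1/2+\tau\le2/3$. At most $n^s$ permutations move exactly $s$ nodes. The failure probability is therefore at most

$$\sum_{s\ge2}\big(n(2/3)^{(n-1)/3}\big)^s=e^{-\Omega(n)}.$$

*(T6).* The count is binomial with mean $\binom n2\tau^2\le n^2\tau^2/2$. By Chernoff's inequality it exceeds $n^2\tau^2$ with probability $e^{-\Omega(\log^2n)}$.

The six estimates sum to $O(\log^4n/n)$. ∎
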